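# A note on copositive representations without conditions at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze and Jarre (Optim. Lett. 4, 2010) showed that Burer's completely positive reformulation of a mixed-binary quadratic problem describes the closure of the lifted feasible set. Its known extensions to other constraints need assumptions on unbounded directions. We show that both the closure and these assumptions can be avoided at polynomial cost. The non-closed cone of moments up to degree two of measures on $\mathbb R^n_+$ is a linear image of an explicit section of the completely positive cone of order $(n+1)(n+2)(n+3)/2$. Now let a set be defined by weak or strict linear inequalities, conjunctions, disjunctions and existential quantifiers over the reals. It follows that its lifted convex hull has a completely positive representation of cubic order in the length of the definition; the closure of the hull has one of linear order. We also represent the closure of the projected feasible set of an arbitrary completely positive program, with a cubic increase in order. Whether the cubic orders are optimal is left open.

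**Keywords** Copositive programming · Disjunctive programming · Truncated moment problem

## 1 Introduction and preliminaries

Burer [4] proved that a mixed-binary quadratic optimization problem (QP) becomes a linear problem over the completely positive cone once every feasible point is lifted to a matrix of rank one. He assumes a key condition: the linear constraints must confine the binary variables to $[0,1]$. Bomze and Jarre [3] identified the set that his program describes. It is the closure of the convex hull of the lifted points, and this closure arises by adding the lifted recession cone.

The added matrices act as mass at infinity. They do not affect the value of a mixed-binary QP, because all pieces of its feasible set share one recession cone. For more general sets, and for moment problems, they do matter. The purpose of this note is to remove them without leaving the completely positive cone.

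Vectors and matrices in the lifted space are indexed from $0$. For $S\subseteq\mathbb R^n$ put

$$
\operatorname{cone}^+(S):=\Big\{\sum_i\lambda_i\begin{bmatrix}1\\ x_i\end{bmatrix}\begin{bmatrix}1\\ x_i\end{bmatrix}^{\top}:\ \lambda_i>0,\ x_i\in S\Big\},
$$

$$
\operatorname{feas}^+(S):=\{Y\in\operatorname{cone}^+(S):Y_{00}=1\}.
$$

The sums are finite and may be empty, and no closure is taken. We consider

$$
\text{(P)}\qquad \min\{f(x):=x^\top Qx+2c^\top x:\ x\in S\}
$$

for two kinds of sets with real data.

*Type I.* Here $S=S_m$, where $S_0=\mathbb R^n_+$ and, for quadratic functions $q_1,\dots,q_m$,

$$
S_i=\{x\in S_{i-1}:q_i(x)=0\},\qquad q_i\ge0\ \text{ on } S_{i-1}. \tag{1}
$$

This includes linear equations (after squaring), binary variables under the key condition, and complementarity constraints on unbounded variables. We write $Q_i$ for the symmetric matrix of order $n+1$ associated with $q_i$.

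*Type II.* Here $S=\{x:\Phi(x,y)\text{ holds for some real vector }y\}$. The formula $\Phi$ is built by "and" and "or" from $k\ge1$ affine inequalities, each weak or strict, counted with repetitions. If $(x,y)$ has $n'$ coordinates, we call $2n'+4k$ the *size* of the description. This includes all mixed-binary linear sets and indicator constraints without variable bounds.

Let $\mathcal C^*_r$ be the cone of completely positive matrices of order $r$. The usual relaxation for type I is

$$
\{Y\in\mathcal C^*_{n+1}:\ Y_{00}=1,\ Q_i\bullet Y=0\ \ (1\le i\le m)\}. \tag{2}
$$

It can differ from $\operatorname{feas}^+(S)$ in two ways. First, it is closed. For $S=\mathbb R_+$ it contains the identity matrix, although a nonnegative random variable with mean zero cannot have variance one. Second, it can exceed even the closure. The constraints $(x_1-1)^2=0$ and $x_1x_2=0$ leave a single point of $\mathbb R^2_+$, but $Y_{22}$ is unbounded on (2).

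Earlier work accepts the first defect and controls the second by assumptions. Burer [4] requires complementary variables to be bounded. Peña, Vera and Zuluaga [11], Bai, Mitchell and Pang [1], and Kim, Kojima and Toh [8] restrict the behaviour of the constraints or of the objective on directions at infinity. In the theory of moments, the non-closed cone is characterized by positive extensions to higher degree [5], or by an iteration that depends on the given moments [2]. Neither is a linear system over completely positive matrices. For the semidefinite cone, representations of non-closed sets are studied in [10], and of closures in [7].

We say that a set $K$ has a *representation of order $r$* if

$$
K=\{\pi(X):\ X\in\mathcal C_r^*,\ \mathcal A(X)=b\}
$$

for linear maps $\pi,\mathcal A$ and a vector $b$. Several completely positive variables can be merged as diagonal blocks of a single one, and their orders then add. A nonnegative scalar is a block of order one.

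Let $X=\sum_i\zeta_i\zeta_i^\top$ with $\zeta_i\ge0$, and let $g$ be a scalar- or matrix-valued homogeneous quadratic map. Then

$$
\langle g\rangle_X:=\sum_i g(\zeta_i)
$$

is a linear function of $X$, independent of the decomposition. We call the $\zeta_i$ *atoms*. Finally, $e$ is the vector of ones, $e_i$ is a unit vector, and $\operatorname{supp}z$ is the support of $z$.

Our central object is the cone

$$
\mathcal M_N:=\operatorname{cone}^+(\mathbb R_+^{N-1})=\Big\{\sum_i z_iz_i^\top:\ z_i\in\mathbb R^N_+,\ (z_i)_0>0\Big\},\qquad N\ge2 .
$$

Theorem 2.1 gives it a representation of order $N(N+1)(N+2)/2$. The difficulty is that $(z_i)_0>0$ must hold for every atom, whereas linear constraints see only sums over atoms. No uniform bound is available either: a nonnegative random variable with mean $\varepsilon$ and second moment one must reach $1/\varepsilon$. Theorem 2.2 shows that taking closures preserves representability, with a cubic increase in order. Theorem 2.3 applies both results to sets of types I and II.

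The sign requirement in (1) has nothing to do with infinity, and it cannot be dropped. The equation $x_1-x_2=\frac12$ has no binary solution. However, the mixture of $(\frac12,0)$ and $(\frac32,1)$ with weights $\frac34$ and $\frac14$ has moments $x_1=X_{11}=\frac34$ and $x_2=X_{22}=\frac14$, so it is feasible for Burer's program. Thus the assertion in [3] that feasibility carries over without any key condition is incorrect. We do not use it.

## 2 The results

For $u,d\in\mathbb R^N_+$, we say that $u$ *covers* $d$ if $u_0>0$ and $\operatorname{supp}d\subseteq\operatorname{supp}u$. We need the following identity, valid for $\alpha,\beta>0$:

$$
uu^\top+\alpha\beta\,dd^\top=\frac{\beta}{\alpha+\beta}(u+\alpha d)(u+\alpha d)^\top+\frac{\alpha}{\alpha+\beta}(u-\beta d)(u-\beta d)^\top. \tag{3}
$$

It is the familiar rotation of two columns of a factorization, as used for interior points of the completely positive cone in [6].

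**Proposition 2.1** *Let $Y=\sum_i\lambda_iz_iz_i^\top$ with $\lambda_i>0$ and $z_i\in\mathbb R^N_+$. If every nonzero $z_i$ is covered by some vector of this list, then $Y\in\mathcal M_N$.*

*Proof* Only the terms $\lambda dd^\top$ with $d\ne0$ and $d_0=0$ need attention. To each of them assign a share $\varepsilon uu^\top$ of a term whose vector $u$ covers $d$. Choose $\varepsilon>0$ so small that no weight is exhausted. Take $\beta>0$ with $u-\beta d\ge0$, and put $\alpha=\lambda/(\varepsilon\beta)$. Then (3) expresses $\varepsilon uu^\top+\lambda dd^\top$ through two nonnegative vectors whose zeroth coordinate is $u_0>0$. $\square$

We now let every atom carry a sequence of vectors, each covering the previous one. Put $h=N(N+1)/2$ and define

$$
Tz:=(e^\top z,z_1,\dots,z_{N-1})^\top,\qquad P:=(N-1)I+ee^\top .
$$

If $d,p\ge0$ and $d\ne0$, then $Td+p$ covers $d$.

Let $\mathcal G$ consist of the vectors $e_i$ and $e_i+e_j$ with $i<j$. The matrices $gg^\top$, $g\in\mathcal G$, form a basis of the symmetric matrices, and their sum is $P$. Hence every symmetric matrix near $P$ is a positive combination of them.

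We read a vector $\zeta\in\mathbb R_+^{h(N+2)}$ as

$$
\zeta=(Z;\ p^1,\dots,p^h;\ \gamma^1,\dots,\gamma^h).
$$

Here $Z$ is a symmetric nonnegative matrix of order $N$, given by its upper triangle, while $p^l\in\mathbb R^N_+$ and $\gamma^l\ge0$. The vectors

$$
w^0:=Ze,\qquad w^l:=Tw^{l-1}+p^l\quad(1\le l\le h)
$$

depend linearly on $\zeta$, and

$$
w^{l-1}\ne0\quad\Longrightarrow\quad w^l\text{ covers }w^{l-1}. \tag{4}
$$

**Theorem 2.1** *For every $N\ge2$,*

$$
\mathcal M_N=\Big\{\langle ZPZ\rangle_X:\ X\in\mathcal C^*_{h(N+2)},\ \ \big\langle w^l(w^l)^\top-\gamma^lZ\big\rangle_X=O\ \ (1\le l\le h)\Big\}. \tag{5}
$$

*Thus $\mathcal M_N$ has a representation of order $N(N+1)(N+2)/2$.*

*Proof* The right-hand side is a convex cone. For the inclusion "$\subseteq$" it is therefore enough to produce $zz^\top$, where $z\ge0$ and $z_0>0$. Put

$$
\theta=(z^\top Pz)^{1/2},\qquad \kappa=e^\top z/\theta,\qquad \rho=e^\top z/z_0\ge1 .
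$$

Then $\rho z\ge Tz$. Take the single atom with

$$
Z=zz^\top/\theta,\qquad p^l=\kappa\rho^{\,l-1}(\rho z-Tz),\qquad \gamma^l=\theta\kappa^2\rho^{\,2l}.
$$

It has $w^l=\kappa\rho^{\,l}z$. Hence $w^l(w^l)^\top=\gamma^lZ$, and also $ZPZ=zz^\top$.

Conversely, let $X=\sum_i\zeta_i\zeta_i^\top$ satisfy the constraints in (5), and let $Y=\sum_iZ_iPZ_i$. Denote by $\mathcal V$ the linear span of the matrices $Z_i$. If $\mathcal V=\{O\}$, then $Y=O\in\mathcal M_N$. So assume $\dim\mathcal V\ge1$. For $1\le l\le h$ put

$$
G_l:=\sum_{i:\ w_i^{l-1}\ne0}w_i^l(w_i^l)^\top,\qquad H_l:=\sum_{i:\ w_i^{l-1}=0}w_i^l(w_i^l)^\top .
$$

By (4), the vectors in $G_l$ have a positive zeroth coordinate. Those in $H_l$ need not. The constraints give

$$
G_l+H_l=\sum_i\gamma_i^lZ_i\in\mathcal V. \tag{6}
$$

The symmetric matrices modulo $\mathcal V$ form a space of dimension at most $h-1$. So $H_1,\dots,H_h$ are linearly dependent modulo $\mathcal V$, and there are an index $j$ and numbers $\mu_l$ with

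$$
H_j-\sum_{l<j}\mu_lH_l\in\mathcal V. \tag{7}
$$

The sum is empty if $j=1$. Choose $\lambda>0$ larger than all $|\mu_l|$, and define

$$
W:=G_j+\sum_{l<j}\big(\lambda G_l+(\lambda+\mu_l)H_l\big).
$$

By (6) and (7), $W\in\mathcal V$. Moreover, $W$ is a combination of $G_1,\dots,G_j$ and $H_1,\dots,H_{j-1}$ with positive coefficients, in which $H_j$ does not occur.

Write $W=\sum_i\eta_iZ_i$. The Moore–Penrose inverse $Z_i^+$ is symmetric and satisfies $Z_iZ_i^+Z_i=Z_i$. Therefore

$$
Y=\sum_iZ_i\big(P-\varepsilon\eta_iZ_i^+\big)Z_i+\varepsilon W. \tag{8}
$$

For small $\varepsilon>0$, every matrix $P-\varepsilon\eta_iZ_i^+$ is a positive combination of the $gg^\top$, $g\in\mathcal G$. Then (8) is a decomposition of $Y$ with positive weights. Its nonzero vectors are nonnegative and of three kinds.

- A vector $Z_ig\ne0$ has its support inside that of $Z_ie=w_i^0$. So $w_i^0\neq0$, and $Z_ig$ is covered by $w_i^1$, which occurs in $G_1$.
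- A vector occurring in $G_l$, $l\le j$, covers itself.
- A vector $w_i^l\ne0$ occurring in $H_l$, $l<j$, is covered by $w_i^{l+1}$, which occurs in $G_{l+1}$.

Proposition 2.1 now gives $Y\in\mathcal M_N$. $\square$

We turn to the opposite task of adding missing limit points. In [3] one recession cone suffices. After an arbitrary projection, products of an unbounded and a vanishing factor can also survive in the limit. To handle them we need the following description of faces. For exposed faces it is a well-known property of the zeros of a copositive matrix.

**Proposition 2.2** *Let $\mathcal F$ be a nonempty face of $\mathcal C_r^*$, and put $\mathcal Z=\{z\in\mathbb R^r_+:zz^\top\in\mathcal F\}$. For $u\in\mathcal Z$, the set*

$$
K(u):=\{d\in\mathcal Z:\operatorname{supp}d\subseteq\operatorname{supp}u\}
$$

*is the intersection of $\mathbb R_+^r$ with a linear subspace. Hence $\mathcal Z$ is the union of the finitely many polyhedral cones $K(u)$.*

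*Proof* We first claim that

$$
u\in\mathcal Z,\quad d\in K(u),\quad u+\lambda d\ge0\quad\Longrightarrow\quad u+\lambda d\in\mathcal Z. \tag{9}
$$

If $\lambda>0$, use (3) with $\alpha=\lambda$ and small $\beta$. If $\lambda<0$, use it with $\alpha=1$ and $\beta=-\lambda$. The left-hand side lies in $\mathcal F$, and both terms on the right are completely positive. So both lie in $\mathcal F$, which proves (9).

Now let $v=\sum_i\lambda_id_i\ge0$ with $d_i\in K(u)$. For small $\varepsilon>0$, all partial sums $u+\varepsilon\sum_{i\le j}\lambda_id_i$ are nonnegative and have the same support as $u$. Repeated use of (9) gives $u':=u+\varepsilon v\in\mathcal Z$. Since $u\in K(u')$, one more use gives $\varepsilon v=u'-u\in\mathcal Z$. Thus $v\in K(u)$. Finally, $K(u)$ depends only on $\operatorname{supp}u$. $\square$

The chains in the next proof go back to Ramana [12]. For the full completely positive cone they are those in the extended dual of Kostyukova and Tchemisova [9], where the reduction of supports by subtracting zeros also appears. We run them inside the smallest face that contains the feasible set.

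**Theorem 2.2** *If a nonempty set $K$ has a representation of order $r$, then its closure has one of order $r^3+r^2+2r+1$. The latter can be written down directly from the data of the former.*

*Proof* Let $K=\{\pi(X):X\in\mathcal C_r^*,\ \mathcal A(X)=b\}$. Put $\varphi=(\pi,\mathcal A)$ and $h=r(r+1)/2$. The cone

$$
\mathcal F:=\{X\in\mathcal C^*_r:\ \mathcal A(X+X')=\lambda b\ \text{ for some }X'\in\mathcal C_r^*,\ \lambda\ge0\} \tag{10}
$$

is a face of $\mathcal C_r^*$ and contains all feasible matrices.

Take $X$ in the relative interior of $\mathcal F$, with $X'$ and $\lambda$ as in (10), and let $\bar X$ be feasible. Then $(X+X'+\bar X)/(\lambda+1)$ is feasible and lies in the relative interior of $\mathcal F$. Linear maps preserve relative interiors of convex sets. Also, closure commutes with intersection by an affine space that meets the relative interior [14, Theorem 6.6, Corollary 6.5.1]. Hence

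$$
\overline K=\{y:(y,b)\in\overline{\varphi(\mathcal F)}\}. \tag{11}
$$

Let $\mathcal Z$ be as in Proposition 2.2. Call $\tau$ and $d$ *compatible* if $\tau$, $d$ and $\tau+d$ lie in $\mathcal Z$. Equivalently, $\tau$ and $d$ lie in a common cone $K(u)$. Write $\tau\circ d=\tau d^\top+d\tau^\top$. Starting from $C_0=\varphi(\mathcal F)$, define

$$
\Lambda_l=C_l\cap(-C_l),\qquad \mathcal T_{l}=\{\tau\in\mathcal Z:\varphi(\tau\tau^\top)\in\Lambda_l\},
$$

$$
C_{l+1}=\varphi(\mathcal F)+\operatorname{cone}\{\varphi(\tau\circ d):\ \tau\in\mathcal T_l,\ d\text{ compatible with }\tau\}.
$$

The cones $C_l$ increase, and $C_{l+1}$ depends only on the subspace $\Lambda_l$. All of them lie in the range of $\varphi$, whose dimension is at most $h$. So either two consecutive spaces among $\Lambda_0,\dots,\Lambda_h$ agree, or $\Lambda_h$ is the whole range. In both cases $C_{h+1}=C_h$.

*Step 1: $C_l\subseteq\overline{\varphi(\mathcal F)}$ for all $l$.* Let $\psi$ be a linear functional that is nonnegative on $\varphi(\mathcal F)$. Suppose inductively that it is nonnegative on $C_l$, so that it vanishes on $\Lambda_l$. Let $\tau\in\mathcal T_l$ and let $d$ be compatible with $\tau$. The function

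$$
\lambda\mapsto\psi\big(\varphi((\tau+\lambda d)(\tau+\lambda d)^\top)\big)
$$

is nonnegative for $\lambda\ge0$ and vanishes at $0$. Its derivative there, $\psi(\varphi(\tau\circ d))$, is thus nonnegative. Hence $\psi\ge0$ on $C_{l+1}$, and the inclusion follows by separation.

*Step 2: $C_h=\overline{\varphi(\mathcal F)}$.* For each of the finitely many cones $L=K(u)$, choose a finite generating set $D_L$. Choose also a finite set $B_L\subseteq(\mathcal T_h\cap L)\setminus\{0\}$ with one vector for each support that occurs there. The set

$$
A_L=\{a\in L:\ e^\top a=1,\ \ \operatorname{supp}\tau\not\subseteq\operatorname{supp}a\ \text{ for all }\tau\in B_L\}
$$

is compact and disjoint from $\mathcal T_h$.

Let $\Gamma$ consist, for all $L$, of the points $\varphi(aa^\top)$ with $a\in A_L$, and of those points $\varphi(\tau\circ d)$ with $\tau\in B_L$, $d\in D_L$ that lie outside $\Lambda_h$. Since $C_{h+1}=C_h$, the set $\Gamma$ is a compact subset of $C_h\setminus\Lambda_h$. A sum of elements of $C_h$ lies in $\Lambda_h$ only if every summand does. Therefore the compact set $\operatorname{conv}\Gamma$ misses $\Lambda_h$, and

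$$
C':=\Lambda_h+\operatorname{cone}\Gamma\subseteq C_h
$$

is closed.

Now take $z\in L$. As long as the support of the current vector contains that of some $\tau\in B_L$, subtract the largest multiple of $\tau$ that preserves nonnegativity. The vector stays in $L$ by Proposition 2.2, and its support shrinks. We arrive at $z=a+\sum_i\lambda_i\tau_i$, where $\lambda_i>0$, $\tau_i\in B_L$, and $a$ is zero or a positive multiple of a point of $A_L$. Then

$$
zz^\top=aa^\top+\tfrac12\sum_i\lambda_i\,\tau_i\circ(z+a),\qquad z+a\in L .
$$

So $\varphi(\mathcal F)\subseteq C'\subseteq C_h$. As $C'$ is closed, Step 1 gives the claim.

*Step 3: a representation of $C_h$.* For $X_j\in\mathcal C_{2r}^*$ with atoms $(\tau,d)$, put

$$
U_j=\langle\tau\tau^\top\rangle_{X_j},\qquad V_j=\langle\tau\circ d\rangle_{X_j},
$$

$$
R_j=\langle\tau\tau^\top+dd^\top+(\tau+d)(\tau+d)^\top\rangle_{X_j}.
$$

Let $V_0=O$. Call $X_1,\dots,X_l$ a *chain* if $R_j\in\mathcal F$ and $\varphi(U_j+V_{j-1})=0$ for $1\le j\le l$. The first condition says that all atoms are compatible pairs. We show by induction that

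$$
C_l=\{\varphi(X+V_l):\ X\in\mathcal F,\ \ X_1,\dots,X_l\text{ a chain}\}. \tag{12}
$$

This is clear for $l=0$. For an atom $(\tau,d)$ of the last member $X_l$ of a chain,

$$
-\varphi(\tau\tau^\top)=\varphi\big((U_l-\tau\tau^\top)+V_{l-1}\big)\in C_{l-1}.
$$

Hence $\tau\in\mathcal T_{l-1}$, which gives "$\supseteq$".

For the converse, note that the right-hand side of (12) is a convex cone containing $\varphi(\mathcal F)$. Let $\tau\in\mathcal T_{l-1}$, and let $d$ be compatible with $\tau$. By induction, $-\varphi(\tau\tau^\top)=\varphi(X+V_{l-1})$ for some $X\in\mathcal F$ and some chain of length $l-1$. Append the matrix whose atoms are $(\tau,d)$ and the pairs $(z,0)$, where $z$ runs through the atoms of $X$. The result is a chain with $V_l=\tau\circ d$. This proves (12).

Since $\mathcal F$ is a face, all membership conditions in (12) for $l=h$ can be combined into $X+\sum_jR_j\in\mathcal F$. By (10), this takes one more block of order $r$ and one scalar. With (11), we obtain a representation of $\overline K$ of order $2rh+2r+1$. $\square$

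We can now state the form of Burer's theorem that needs no assumption at infinity.

**Theorem 2.3**

*(a) If $S$ is of type I, then*

$$
\operatorname{feas}^+(S)=\{Y\in\mathcal M_{n+1}:\ Y_{00}=1,\ Q_i\bullet Y=0\ \ (1\le i\le m)\}.
$$

*This set has a representation of order $(n+1)(n+2)(n+3)/2$.*

*(b) If $S$ is of type II with size $N$, then $\operatorname{cone}^+(S)$ and $\operatorname{feas}^+(S)$ have representations of order $N(N+1)(N+2)/2$. The set $\overline{\operatorname{feas}^+(S)}$ has one of order $2N$. The closed convex hull of the image of $S$ under any quadratic map has one of order $O(N^3)$.*

*(c) In both cases, (P) is equivalent to the completely positive program that minimizes the lifted objective over the representation of $\operatorname{feas}^+(S)$. One is feasible if and only if the other is, their values agree, and one attains its value if and only if the other does. The optimal matrices $Y$ are exactly the convex combinations of lifted minimizers of (P).*

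*Proof* (a) The inclusion "$\subseteq$" is clear. A matrix $Y$ on the right is a convex combination of lifted points $x_j\in\mathbb R_+^n$ with weights $\lambda_j>0$. Suppose all $x_j$ lie in $S_{i-1}$. Then $\sum_j\lambda_jq_i(x_j)=Q_i\bullet Y=0$ and (1) show that they lie in $S_i$. By induction they lie in $S$. Now apply Theorem 2.1.

(b) View $\Phi$ as a binary tree. Its leaves are inequalities $\ell_i\ge0$ or $\ell_i>0$, $1\le i\le k$. Put $\delta_i=1$ for a strict leaf and $\delta_i=0$ for a weak one. Introduce the following nonnegative variables:

- a variable $g_\nu$ for each of the $2k-1$ nodes, the variable of the root being $z_0$;
- a scalar $t'$ and two vectors $v^+,v^-\in\mathbb R_+^{n'}$;
- scalars $s_i^+,s_i^-$ for each leaf.

Together they form a vector $z\in\mathbb R_+^N$. Write $t=z_0+t'$ and $v=v^+-v^-$, and let $\hat\ell_i(t,v)$ be the homogenization of $\ell_i$.

At an "and" node, require both children's variables to equal that of the node. At an "or" node, require their sum to equal it. At leaf $i$, require

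$$
\hat\ell_i(t,v)-\delta_iz_0=s_i^+-s_i^-,\qquad g_is_i^-=0 .
$$

Let $q(z)$ be the sum of the squared residuals of all these linear equations and of the products $g_is_i^-$. This form is nonnegative on $\mathbb R_+^N$. Its zero set $\mathcal Z$ there is the solution set of the system. Let $Az$ consist of $t$ and the $x$-part of $v$. We claim that

$$
\{Az:\ z\in\mathcal Z,\ z_0>0\}=\{t(1,x):\ t>0,\ x\in S\}. \tag{13}
$$

Let $z\in\mathcal Z$ with $z_0>0$. Then $t>0$, and every leaf with $g_i>0$ is true at $v/t$. By induction from the leaves, every node with $g_\nu>0$ is true there. This includes the root.

Conversely, suppose $\Phi(v)$ holds, and put $t=1$. Choose $z_0\in(0,1]$ no larger than the value $\ell_i(v)$ of any true strict leaf. Pass $z_0$ down the tree, to both children of an "and" node and to one true child of an "or" node. Set all other $g_\nu$ to zero. We can then take $s_i^-=0$ at each leaf that is reached. Scaling proves (13).

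By (13), $\operatorname{cone}^+(S)$ is the set of all $AYA^\top$ with $Y\in\mathcal M_N$ and $\langle q\rangle_Y=0$. Theorem 2.1 gives its representation, and one more equation gives that of $\operatorname{feas}^+(S)$.

For the closure, we may assume $S\neq\emptyset$. Let $\mathcal D$ be the set of all $d\in\mathcal Z$ that are covered by some $u\in\mathcal Z$. The set $\mathcal Z$ is a finite union of polyhedral cones, each obtained by setting one of $g_i,s_i^-$ to zero for every $i$. If such a cone contains a vector $u$ with $u_0>0$, then each of its vectors $d$ is covered by $u+d$. Conversely, if $u\in\mathcal Z$ covers $d\in\mathcal Z$, then $d$ belongs to every such cone that contains $u$.

So $\mathcal D$ is the union of those cones that contain a vector with positive zeroth coordinate, and such vectors are dense in $\mathcal D$. Hence $A\mathcal D$ is closed and equals the closure of the set (13). The cone generated by the matrices $yy^\top$, $y\in A\mathcal D$, is generated by a compact set of matrices of trace one. It is therefore closed and equals $\overline{\operatorname{cone}^+(S)}$.

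Finally, a vector $d\in\mathcal Z\setminus\{0\}$ lies in $\mathcal D$ exactly when $Td+p\in\mathcal Z$ for some $p\ge0$. Indeed, a large multiple of any vector covering $d$ dominates $Td$. With atoms $(d,p)$ we get

$$
\overline{\operatorname{cone}^+(S)}=\big\{\langle Add^\top A^\top\rangle_X:\ X\in\mathcal C^*_{2N},\ \langle q(d)+q(Td+p)\rangle_X=0\big\}.
$$

The section $Y_{00}=1$ of this cone is $\overline{\operatorname{feas}^+(S)}$, as one sees by normalizing an approximating sequence.

The convex hull of a quadratic image of $S$ is a linear image of $\operatorname{feas}^+(S)$. It has the same closure as the corresponding image of $\overline{\operatorname{feas}^+(S)}$. Theorem 2.2 with $r=2N$ completes the proof of (b).

(c) At a convex combination of lifted points $x_j\in S$ with weights $\lambda_j>0$, the lifted objective equals $\sum_j\lambda_jf(x_j)$. All assertions follow from this. $\square$

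The difference between the hull and its closure becomes visible in optimal values once moments are prescribed. Let $S$ and $E$ be of type II without quantifiers, so that $S\cap E$ and $S\setminus E$ are of type II as well. By Richter's theorem [13], the integrals of finitely many integrable functions over a set can be matched by a finitely supported measure on that set. Hence the probabilities of $E$ under the distributions on $S$ with moment matrix $Y$ are exactly the numbers $Y'_{00}$ with

$$
Y'\in\operatorname{cone}^+(S\cap E),\qquad Y-Y'\in\operatorname{cone}^+(S\setminus E).
$$

Theorem 2.3 thus expresses the sharp Chebyshev bounds for every $Y$, interior or not, by completely positive programs of cubic order. These programs attain their values precisely when extremal distributions exist.

Closures would give wrong answers here. Let $S\subseteq\mathbb R^2$ be the union of $\{0\}\times[-1,1]$ and $\{x:x_1\ge1\}$, let $E=\{0\}$, and let $Y=\operatorname{diag}(1,0,1)$. The only admissible distribution is supported on $(0,\pm1)$, so $E$ has probability zero. The closed cones allow probability one.

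We have not shown that the cubic orders are necessary; counting dimensions gives only the lower bound $N$ for $\mathcal M_N$. The results also do not reduce the number of slack variables in Burer's program, a question raised in [3]. Finally, they cannot be extended to unbounded integer variables in general, since $\operatorname{feas}^+(\mathbb Z)$ has infinitely many isolated extreme points and so is not semialgebraic.
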